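# Reducing Lipschitz Multi-class Performance Metrics to Accuracy, and the Limits of Class Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear functions of the confusion matrix are usually optimized in one of two ways: by post-processing an estimate of the class probabilities, or by retraining with class weights. We compare the two approaches for Lipschitz metrics on $K$ classes, when the goal is to match a hypothesis class accessible only through a training oracle.

Our first result reduces every such metric, concave or not, to classification accuracy on relabeled data. For fixed precision and Lipschitz constant, $O(K^2\log K)$ training calls suffice, and this is optimal up to logarithmic factors. The output is a randomized plug-in classifier. The reduction runs in polynomial time apart from one step, which optimizes the metric for known class probabilities, and any efficient reduction must be able to perform that step.

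Class weighting is exponentially weaker. For macro-$F_1$, mean intersection-over-union and clustering accuracy, it needs $2^{\Omega(K)}$ calls to reach a small constant regret, even with balanced classes, exact training and arbitrary aggregation of the trained classifiers. We also give a necessary and sufficient condition, involving only Bayes classifiers, for polynomially many class-weighted calls to suffice.

## 1 Introduction

Most learning algorithms are built to maximize accuracy, while most imbalanced problems are scored by some other metric. Whether a new metric requires a new learning algorithm is therefore a basic question. Koyejo et al. [1] answered it for two classes and ratios of linear functions of the confusion matrix. They identified the Bayes classifier as a threshold rule and derived two algorithms, one that post-processes a probability estimate and one that searches over class weights. They left the multi-class problem open.

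For $K$ classes, efficient methods are known for concave and ratio-of-linear metrics [5, 6], and they work by repeated class-weighted training. For general metrics the available method is an exhaustive search, exponential in $K^2$, that starts from a consistent probability estimate [5]. This leaves two questions. Can every metric be learned with polynomially many training calls, even when the model is misspecified? And do class weights suffice?

For Lipschitz metrics, we show that the answers are yes and no.

- **Relabeling suffices.** A plug-in algorithm competes with any hypothesis class using $O(K^2\log K)$ calls to an accuracy learner, at fixed precision and Lipschitz constant (Theorem 5). In the worst case $\Omega(K^2/\log K)$ calls are necessary (Theorem 11). A polynomial-time reduction exists exactly when the metric can be optimized efficiently for known class probabilities (Corollary 6).
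- **Class weights may need exponentially many calls.** This happens for macro-$F_1$, mean intersection-over-union (mIoU) and clustering accuracy, however the answers are combined (Theorem 10). For clustering accuracy, relabeling takes polynomial time.
- **The boundary is determined by Bayes classifiers.** The number of class-weighted calls is governed by the number of weight matrices needed to certify Bayes optimality (Theorem 9). The threshold theorem of [1] corresponds to a certificate with one matrix.

The upper bounds return randomized classifiers that may lie outside the hypothesis class. The lower bounds concern black-box access to the class and need no complexity assumption.

**Related Work.** Binary metrics are treated in [1, 2, 3, 4], and ratio-of-linear multi-label metrics with restricted hypothesis classes in [7].

Correcting a predictor until it passes a family of tests is the method of multicalibration [8]. Testing both the competitors and the plug-in rule is the idea of Gopalan et al. [9]. The closest precursor of Theorem 5 is Hu et al. [10], who optimize constrained and Lipschitz objectives on a simulated distribution with binary labels. Multi-class omniprediction [11, 12] concerns expected losses. Full calibration is exponentially expensive in $K$, and even decision calibration [13] is computationally hard to audit [14]. Our algorithm tests only two classifiers per round, and finds the competitor with a random sign sketch. Relabeling is familiar from agnostic boosting [15].

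Theorem 9 adapts the randomized covers and multiplicative updates of Feldman's characterization of statistical query complexity [16]. Related bounds for separation oracles use Helly numbers [17]. Our lower bounds face an additional difficulty: a learner can combine its answers into a classifier whose confusion matrix lies far outside their convex hull.

## 2 Performance Metrics and Training Oracles

Let $(X,Y)\sim\mathbb P$ take values in $\mathcal X\times[K]$, with $K\ge2$. A classifier is a measurable map $\theta:\mathcal X\to\Delta_K$ into the probability simplex. Its confusion matrix is
$$C(\theta)_{ij}=\mathbb E[1_{\{Y=i\}}\theta_j(X)].$$
We write $\pi$ and $\gamma$ for the row and column sums, and $\|\cdot\|_1$ for the entrywise norm. A metric $\mathcal L$ is a real function on nonnegative $K\times K$ matrices of total mass one, with larger values better. Put $\mathcal L(\theta)=\mathcal L(C(\theta))$ and $\mathcal L^*_{\mathcal H}=\sup_{h\in\mathcal H}\mathcal L(h)$. The *regret* of $\theta$ is $\mathcal L^*_{\mathcal H}-\mathcal L(\theta)$.

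The following assumption holds throughout.

**Assumption 1.** *There are $\Lambda\ge1$ and matrices $B_1,\dots,B_d$ with $\sum_r|B_r|\le1$ entrywise such that*
$$|\mathcal L(C)-\mathcal L(C')|\le\Lambda\sum_{r=1}^d|\langle B_r,C-C'\rangle|.$$

Such a metric is $\Lambda$-Lipschitz for $\|\cdot\|_1$. Conversely, every $\Lambda$-Lipschitz metric satisfies the assumption with $d=K^2$.

We use three examples. For fixed $\alpha,\beta>0$, and with $\sigma$ ranging over permutations, let
$$\mathrm{Macro}_{\alpha,\beta}=\frac1K\sum_l\frac{\mathrm{TP}_l}{\mathrm{TP}_l+\alpha\mathrm{FN}_l+\beta\mathrm{FP}_l},\qquad \mathrm{CA}=\max_\sigma\sum_iC_{i\sigma(i)},\qquad \mathrm{Dep}=\|C-\pi\gamma^\top\|_1 .$$
The first is macro-$F_1$ when $\alpha=\beta=1/2$ and mIoU when $\alpha=\beta=1$. If all $\pi_l\ge\rho/K$, its denominators are at least $\rho\min(1,\alpha)/K$. Flooring them at that value leaves the metric unchanged for such priors, and gives Assumption 1 with $d=3K$ and $\Lambda=O(1/\rho)$. Clustering accuracy CA has $\Lambda=1$, and the dependence score Dep has $\Lambda=3$.

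A *call* specifies a gain function $c:\mathcal X\times[K]^2\to[-1,1]$. Let $G_c(\theta)=\mathbb E\sum_jc(X,Y,j)\theta_j(X)$. A *$\tau$-oracle* for $\mathcal H$ returns a classifier $g$ with $G_c(g)\ge\sup_{h\in\mathcal H}G_c(h)-\tau$. Two kinds of call are of particular interest.

- A *class-weighted call* has $c(x,i,j)=W_{ij}$, so that $G_c(\theta)=\langle W,C(\theta)\rangle$. Any $W\in[-1,1]^{K\times K}$ is allowed.
- An *accuracy call* has $c(x,y,j)=\Pr(\tilde Y=j\mid x,y)$ for a random relabeling $\tilde Y$. It asks for an accurate classifier on $(X,\tilde Y)$ and leaves the distribution of $X$ unchanged.

**Definition 2.** *A* reduction *is a randomized algorithm that draws a sample whose size does not depend on $(\mathcal X,\mathbb P,\mathcal H)$, makes adaptive calls, and outputs any classifier. It sees each answer as a whole function, and has no other access to $\mathcal H$. It is* $\epsilon$-accurate *at tolerance $\tau$ if, for every $(\mathcal X,\mathbb P,\mathcal H)$ and every $\tau$-oracle, its regret is at most $\epsilon$ with probability at least $2/3$.*

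**Optimal Classifier**

A *table* $E$ is an explicitly listed distribution of $(Z,Y)$, where $Z$ takes finitely many values. Classifiers based on $Z$ have confusion matrices $C_E(\theta)$, which form a polytope $\mathcal C(E)$. Define
$$\mathcal L^*(E)=\max_{C\in\mathcal C(E)}\mathcal L(C),\qquad V_E(W)=\max_{C\in\mathcal C(E)}\langle W,C\rangle .$$
For $\lambda\in(0,1]$, a *$\lambda$-Bayes solver* receives $E$ and $\epsilon'>0$, and returns $C\in\mathcal C(E)$ with $\mathcal L(C)\ge\lambda\mathcal L^*(E)-\epsilon'$. This task involves neither data nor $\mathcal H$. Exhaustive search always gives a solver with $\lambda=1$.

For a probability model $p:\mathcal X\to\Delta_K$, define the predicted confusion matrix and its residual by
$$C_p(\theta)=\mathbb E[p(X)\theta(X)^\top],\qquad R_p(\theta)=C(\theta)-C_p(\theta).$$
Running times charge unit cost for real arithmetic (including exponentials), for sampling, and for evaluating $\mathcal L$ or an oracle answer. All proofs are in Appendix B.

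**Lemma 3.** *Given $p$ and $\xi,\delta\in(0,1)$, one can construct a table $E$ and a classifier $\theta$ such that, with probability at least $1-\delta$:*

1. *for every classifier $f$, the matrix $C_p(f)$ is within $\ell_1$ distance $\xi$ of $\mathcal C(E)$;*
2. *$\mathcal L(C_p(\theta))\ge\lambda\mathcal L^*(E)-3\Lambda\xi$.*

*The construction uses one run of a $\lambda$-Bayes solver and $\mathrm{poly}(K,1/\xi,\log(1/\delta))$ unlabeled examples, evaluations of $p$ and operations.*

## 3 Algorithms

The algorithm keeps a model $p_t$, which need not approach the true conditional probability. It corrects the model whenever the model mispredicts the confusion matrix of its own plug-in classifier or of a challenger. Write $R_t=R_{p_t}$.

---

**Algorithm 1:** Corrected Plug-in

**Input:** step size $\xi\in(0,1)$ and number of rounds $T$. Let $p_1$ be uniform. For $t=1,\dots,T$:

1. Construct $(E_t,\theta_t)$ from $p_t$ by Lemma 3.
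2. Make one call, as specified below, and obtain a challenger $g_t$.
3. On a fresh sample, compute estimates $\hat C(\theta_t)$, $\hat R_t(\theta_t)$ and $\hat R_t(g_t)$.
4. If $\|\hat R_t(f)\|_1\ge2\xi$ for some $f\in\{\theta_t,g_t\}$, choose one such $f$, let $S$ be the entrywise sign of $\hat R_t(f)$, and set $p_{t+1,i}(x)\propto p_{t,i}(x)\exp(\xi(Sf(x))_i)$. Otherwise set $p_{t+1}=p_t$.

**Return:** the $\theta_t$ that maximizes $\mathcal L(\hat C(\theta_t))$.

---

Fix a target value $\ell$. Call round $t$ *stuck* if the conclusions of Lemma 3 hold, $\|R_t(\theta_t)\|_1<3\xi$, and $\mathcal L(\theta_t)<\ell$.

**Lemma 4.** *Suppose that in every stuck round, conditionally on everything before Step 2, $\|R_t(g_t)\|_1\ge3\xi$ with probability at least $1/m$. Let*
$$T=\lceil8m(2\xi^{-2}\log K+\log(2/\delta))\rceil.$$
*With $\mathrm{poly}(K,1/\xi,\log(T/\delta))$ examples per round, the output has utility at least $\ell-2\Lambda\xi$ with probability at least $1-\delta$.*

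### 3.1 Challengers from relabeling

In Step 2, draw independent uniform signs $s_r$ and put $W=\sum_rs_rB_r$. Make the accuracy call
$$\Pr(\tilde Y=j\mid x,y)=\frac1K\Big(1+\frac{u_j-\bar u}{4}\Big),\qquad u_j=W_{yj}-\sum_ip_{t,i}(x)W_{ij},\tag{1}$$
where $\bar u$ is the mean of the $u_j$. These are probabilities because $|u_j|\le2$.

**Theorem 5.** *(Main Result 1) Let $\mathcal L$ satisfy Assumption 1, and let $\epsilon,\delta\in(0,1)$ and $\tau\le\epsilon/(80\Lambda K\sqrt d)$. For every $\mathbb P$ and $\mathcal H$, Algorithm 1 with $\xi=\epsilon/(40\Lambda\sqrt d)$, the calls (1) and a $\lambda$-Bayes solver returns $\hat\theta$ with*
$$\mathcal L(\hat\theta)\ge\lambda\mathcal L^*_{\mathcal H}-\epsilon$$
*with probability at least $1-\delta$. It makes*
$$O\big(d\Lambda^2\epsilon^{-2}\log K+\log(1/\delta)\big)$$
*accuracy calls to a $\tau$-oracle, and as many solver runs. Its sample size and remaining running time are polynomial in $K,d,\Lambda,1/\epsilon$ and $\log(1/\delta)$.*

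In particular, any approximation ratio for known class probabilities carries over to agnostic learning. The solver cannot be avoided.

**Corollary 6.** *Let $(\mathcal L_K)$ be metrics with Lipschitz constants $\mathrm{poly}(K)$. The following are equivalent:*

1. *there is an $\epsilon$-accurate reduction to accuracy calls with running time and inverse tolerance $\mathrm{poly}(K,1/\epsilon)$;*
2. *there is a randomized $1$-Bayes solver with running time polynomial in the table size, $K$ and $1/\epsilon'$.*

**Remark 7.** For CA, predicting the most probable class is a Bayes solver, so the whole reduction takes polynomial time. For macro-$F_1$ and mIoU with balanced classes, $O(K\epsilon^{-2}\log K)$ calls suffice at constant confidence. We do not claim an efficient solver for these two metrics.

### 3.2 Challengers from class weighting

**Definition 8.** *An $(\epsilon,\tau)$-*certificate *of size $m$ for a table $E$ is a distribution on matrices $W\in[-1,1]^{K\times K}$ with the following property. Whenever a confusion matrix $C$ has the class prior of $E$ and $\mathcal L(C)>\mathcal L^*(E)+\epsilon$,*
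$$\Pr_W\big(\langle W,C\rangle>V_E(W)+\tau\big)\ge1/m.$$
*Let $N(\epsilon,\tau)$ be the least positive integer $m$ for which every table has such a certificate, or $\infty$ if there is none.*

For example, let $\mathcal L(C)=\langle A,C\rangle/\langle B,C\rangle$ have a positive denominator. Then the single matrix $A-\mathcal L^*(E)B$, rescaled, is a certificate, so $N(\epsilon,0)=1$. For two classes this matrix gives the threshold in [1, Theorem 2].

The definition mentions no hypothesis class, sampling or adaptivity. It nevertheless determines what class weighting can achieve.

**Theorem 9.** *(Main Result 2) Let $\mathcal L$ satisfy Assumption 1, and let $\epsilon>0$.*

1. *If a reduction with $q\ge1$ class-weighted calls is $\epsilon$-accurate at tolerance $\tau\ge0$, then $N(2\epsilon,\tau)\le2q$.*
2. *For $\tau\in(0,1]$, some reduction with $O(N(\epsilon,2\tau)\,\tau^{-2}\log K)$ class-weighted calls is $(\epsilon+2\Lambda\tau)$-accurate at tolerance $\tau$.*
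3. *For $\kappa\in(0,1)$, $N(\epsilon+4\Lambda\kappa,\kappa/K^2)\le N(\epsilon,0)$.*

*Consequently, if $\Lambda\le\mathrm{poly}(K)$, then $\mathrm{poly}(K,1/\epsilon)$ class-weighted calls suffice if and only if $N(\epsilon,0)\le\mathrm{poly}(K,1/\epsilon)$. This holds both for exact oracles and for a suitable inverse-polynomial tolerance.*

Part 2 counts calls only, since sampling from a certificate need not be efficient.

## 4 Lower Bounds

**Theorem 10.** *(Main Result 3) Let $\mathcal L$ be $\mathrm{Macro}_{\alpha,\beta}$ with $\alpha,\beta>0$ fixed, or CA with $K$ divisible by $4$. There is a constant $\epsilon_0>0$ such that every $\epsilon_0$-accurate reduction using class-weighted calls makes $2^{\Omega(K)}$ of them. This holds even if the oracle is exact and the class prior is known to be uniform. For CA one may take $\epsilon_0=1/100$.*

The proof builds a table in which classes compete for ambiguous examples. Any small fraction of the classes can be served as well as a hidden classifier serves them, but they cannot all be served at once. A weight matrix almost never detects the difference.

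Together with Remark 7, this separates relabeling from class weighting exponentially. For CA the separation also holds in running time. Our last result shows that the exponent of $K$ in Theorem 5 is optimal for general Lipschitz metrics.

**Theorem 11.** *(Main Result 4) There is an absolute constant $c_0>0$ with the following property. For every sufficiently large even $K$ and every $\tau>0$, a reduction that is $1/4$-accurate for* Dep *at tolerance $\tau$ makes at least $c_0K^2/\log K$ calls, even if it may use arbitrary gain functions.*

## 5 Conclusions and Future Work

The two approaches of [1] behave very differently when there are many classes. A corrected plug-in rule reduces every Lipschitz metric to accuracy, and the only computational obstacle is optimization with known probabilities. Class weighting succeeds with polynomially many calls exactly when Bayes optimality has small certificates, and several standard metrics have none.

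Several questions remain. We have not optimized the sample size, and the constants in Theorem 10 are small. A factor $\log^2K$ separates Theorems 5 and 11. It would also be useful to identify more metrics that have efficient Bayes solvers.

## References

[1] O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent binary classification with generalized performance metrics. NIPS, 2014.

[2] H. Narasimhan, R. Vaish, S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. NIPS, 2014.

[3] S. Parambath, N. Usunier, Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. NIPS, 2014.

[4] S. Singh, J. Khim. Optimal binary classification beyond accuracy. arXiv:2107.01777.

[5] H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. ICML, 2015.

[6] H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

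[7] M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767.

[8] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[9] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[10] L. Hu, I. Livni-Navon, O. Reingold, C. Yang. Omnipredictors for constrained optimization. arXiv:2209.07463.

[11] C. Dwork, D. Lee, H. Lin, P. Tankala. From pseudorandomness to multi-group fairness and back. arXiv:2301.08837.

[12] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

[13] S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: A novel approach to multi-class calibration. NeurIPS, 2021.

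[14] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT, 2024.

[15] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS, 2009.

[16] V. Feldman. A general characterization of the statistical query complexity. arXiv:1608.02198.

[17] A. Basu, T. Oertel. Centerpoints: A link between optimization and convex geometry. arXiv:1511.08609.

[18] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. AMS, 1990.

[19] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[20] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

## Appendix A

The next lemma uses the truncation idea of [18].

**Lemma 12.** *Let $C=\bar C+\sum_{r=1}^nD_r$ be a random confusion matrix with the prior of $E$. Suppose the $D_r$ are independent with mean zero, and each is uniform on a list of $v$ matrices. Let $1\le k\le n$, and assume that:*

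1. *$\bar C+\sum_{r\in I}D_r\in\mathcal C(E)$ for every outcome and every set $I$ of size $k$;*
2. *$\mathcal L(C)>\mathcal L^*(E)+\epsilon$ with probability at least $1/2$.*

*Then every $(\epsilon,0)$-certificate for $E$ has size at least $\frac12\exp(2k^2/(v^2n))$.*

*Proof.* Fix $W$. Let $U_r=\langle W,D_r\rangle$ have largest value $M_r\ge0$, and let $t$ be the $k$th largest $M_r$. By the first assumption,
$$V_E(W)-\langle W,\bar C\rangle\ge\sum_r(M_r-t)_++kt.$$
If $t=0$, the event $\langle W,C\rangle>V_E(W)$ is impossible. Otherwise put $a_r=t/\max(t,M_r)$. Since $(1-a_r)U_r\le(M_r-t)_+$, the event implies $\sum_ra_rU_r>kt$.

These summands have mean zero and lie in $[-(v-1)t,t]$. By Hoeffding's inequality the event has probability at most $\exp(-2k^2/(v^2n))$. If $W$ is drawn from a certificate of size $m$, independently of $C$, the second assumption makes its probability at least $1/(2m)$. $\square$

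## Appendix B: Proofs

**Proof of Lemma 3**

Round $p(x)$ to a probability vector $\bar p(x)$ with entries in $\lceil2K/\xi\rceil^{-1}\mathbb Z$ and $\|\bar p(x)-p(x)\|_1\le\xi/2$. Draw unlabeled points $x_1,\dots,x_n$. Let $E$ be the table in which $Z$ is uniform on $[n]$ and $Y\sim\bar p(x_Z)$.

Let $f_W(x)$ predict the smallest $j$ that maximizes $\sum_i\bar p_i(x)W_{ij}$. This rule maximizes both $\langle W,C_E(\cdot)\rangle$ and $\langle W,C_{\bar p}(\cdot)\rangle$. Each of its decision regions is an intersection of $K-1$ halfspaces in $\bar p(x)$. Hence, for each $(i,j)$, the functions $\bar p_i\,(f_W)_j$ have pseudo-dimension $O(K^2\log K)$. By uniform convergence [19], a polynomial $n$ ensures that, with probability $1-\delta$,
$$\sup_W\|C_E(f_W)-C_{\bar p}(f_W)\|_1\le\xi/2.$$

For any $f$ and any $W\in[-1,1]^{K\times K}$, it follows that
$$\langle W,C_p(f)\rangle\le\langle W,C_{\bar p}(f_W)\rangle+\xi/2\le V_E(W)+\xi.$$
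This is the dual form of part 1.

The solver returns $C^\circ\in\mathcal C(E)$ with $\mathcal L(C^\circ)\ge\lambda\mathcal L^*(E)-\Lambda\xi$. Minimize $\|C-C^\circ\|_F^2$ over $\mathcal C(E)$ by the Frank–Wolfe method, using the rules $f_W$ for the linear steps. After $j$ steps the objective is $O(1/j)$ [20]. Thus $O(K^2/\xi^2)$ steps give a mixture $\theta$ of these rules with $\|C_E(\theta)-C^\circ\|_1\le\xi$. Then $\|C_p(\theta)-C^\circ\|_1\le2\xi$, which proves part 2. $\square$

**Proof of Lemma 4**

By Lemma 3 and Hoeffding's inequality, the following event has probability at least $1-\delta/2$: the conclusions of Lemma 3 hold in every round, and every estimate in Step 3 has $\ell_1$ error at most $\xi$.

On this event, each update has $\langle S,R_t(f)\rangle\ge\xi$. Let $\Phi(p)=-\mathbb E\log p_Y(X)$. Since $Sf(x)\in[-1,1]^K$, Hoeffding's lemma gives
$$\Phi(p_{t+1})-\Phi(p_t)=\mathbb E\Big[\log\sum_ip_{t,i}e^{\xi(Sf)_i}-\xi(Sf)_Y\Big]\le-\xi\langle S,R_t(f)\rangle+\frac{\xi^2}2\le-\frac{\xi^2}2.$$
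As $\Phi\ge0$ and $\Phi(p_1)=\log K$, there are at most $2\xi^{-2}\log K$ updates.

Call a round *lucky* if it is not stuck or if $\|R_t(g_t)\|_1\ge3\xi$. Each round is lucky with conditional probability at least $1/m$. By stochastic domination and the Chernoff bound, more than $2\xi^{-2}\log K$ rounds are lucky, except with probability $\delta/2$.

Suppose both events hold. If every $\theta_t$ had utility below $\ell$, every lucky round would cause an update, which is impossible. So some $\theta_t$ has utility at least $\ell$, and the final selection loses at most $2\Lambda\xi$. $\square$

We will use the following consequence of Lemma 3. In a stuck round,
$$\mathcal L(\theta_t)\ge\lambda\mathcal L^*(E_t)-6\Lambda\xi.\tag{2}$$

**Proof of Theorem 5**

Choose $h\in\mathcal H$ with $\mathcal L(h)\ge\mathcal L^*_{\mathcal H}-\Lambda\xi$, and put $\ell=\lambda\mathcal L(h)-\epsilon/2$. Consider a stuck round, and let $z_r=\langle B_r,R_t(h)\rangle$. Lemma 3 and Assumption 1 give
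$$\mathcal L^*(E_t)\ge\mathcal L(C_{p_t}(h))-\Lambda\xi\ge\mathcal L(h)-\Lambda\|z\|_1-\Lambda\xi.$$
Together with (2), this yields $\epsilon/2<7\Lambda\xi+\Lambda\|z\|_1$. Hence $\|z\|_1\ge\epsilon/(4\Lambda)$, and so $\|z\|_2\ge10\xi$.

The variable $\langle W,R_t(h)\rangle=\sum_rs_rz_r$ is symmetric, with second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|z\|_2/2\ge5\xi$ with probability at least $3/32$.

Under (1), the accuracy of any classifier $f$ equals a constant plus $\langle W,R_t(f)\rangle/(4K)$. On the event above, therefore,
$$\|R_t(g_t)\|_1\ge\langle W,R_t(g_t)\rangle\ge5\xi-4K\tau\ge3\xi.$$
Lemma 4 applies with $m=32/3$. The output has utility at least $\lambda\mathcal L^*_{\mathcal H}-\epsilon/2-3\Lambda\xi\ge\lambda\mathcal L^*_{\mathcal H}-\epsilon$. $\square$

**Proof of Corollary 6**

A randomized solver can be amplified by keeping the best of several runs, so (2) implies (1) by Theorem 5. Conversely, given a table $E$, run the reduction with $\mathbb P=E$ and with $\mathcal H$ the set of all classifiers. Each call can be answered exactly in polynomial time, by maximizing the conditional gain at each value of $Z$. The confusion matrix of the output is the required solution. $\square$

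**Proof of Theorem 9**

*Part 1.* Fix a table $E$, and identify $[K]$ with $\mathbb Z_K$. For a key $w\in\mathbb Z_K^M$, draw $(Z,Y)\sim E$ and an independent uniform $J\in[M]$, and set
$$X=(Z,J,Y+w_J).$$
Let $\mathcal H_0$ consist of all classifiers that depend only on $Z$. A classifier that knows the key can recover $Y$. So every matrix $C$ with the prior of $E$ equals $C(h_C)$ for some classifier $h_C$.

Define a $\tau$-oracle for $\mathcal H_0\cup\{h_C\}$ as follows. It returns $h_C$ if $\langle W,C\rangle>V_E(W)+\tau$. Otherwise it returns a maximizer in $\mathcal H_0$ determined by $E$ and $W$. The *null run* of the reduction is the run in which the latter answer is always given. It does not depend on $C$.

Draw the key uniformly, and condition on the coins and the sample. The null output $\theta$ is then fixed, while the unsampled coordinates $w_j$ are independent and uniform. The matrix $C(\theta)$ is an average of $M$ conditional confusion matrices, the $j$th depending only on $w_j$. For unsampled $j$, its mean is the confusion matrix of the rule $z\mapsto K^{-1}\sum_v\theta(z,j,v)$, which lies in $\mathcal C(E)$. By convexity and Chebyshev's inequality, for large $M$ the null output has utility at most $\mathcal L^*(E)+\epsilon$ with probability at least $5/6$.

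Now let $\mathcal L(C)>\mathcal L^*(E)+2\epsilon$. The true run exceeds $\mathcal L^*(E)+\epsilon$ with probability at least $2/3$. So the two runs, coupled through their key, coins and sample, differ with probability at least $1/2$. They can differ only if some null call has $\langle W,C\rangle>V_E(W)+\tau$. A uniformly chosen one of the $q$ null calls is therefore a certificate of size $2q$.

This argument uses the reduction only on distributions with the prior of $E$.

*Part 2.* Run Algorithm 1 with $\lambda=1$ and $\xi=\tau/8$. In Step 2, call with a matrix $W$ drawn from an $(\epsilon,2\tau)$-certificate for $E_t$ of size $m=N(\epsilon,2\tau)$. Choose $h\in\mathcal H$ within $\Lambda\xi$ of optimal, and put $\ell=\mathcal L(h)-\epsilon-10\Lambda\xi$.

In a stuck round, $C(\theta_t)$ is within $4\xi$ of $\mathcal C(E_t)$. So the priors of $\mathbb P$ and $E_t$ differ by at most $4\xi$ in $\ell_1$. Adjusting the rows of $C(h)$ gives a matrix $C'$ with the prior of $E_t$ and $\|C'-C(h)\|_1\le4\xi$. By (2),
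$$\mathcal L(C')\ge\mathcal L(h)-4\Lambda\xi>\mathcal L^*(E_t)+\epsilon.$$
With probability at least $1/m$, we have $\langle W,C'\rangle>V_{E_t}(W)+2\tau$. In that case,
$$\langle W,C(g_t)\rangle>V_{E_t}(W)+\tau-4\xi\ge\langle W,C_{p_t}(g_t)\rangle+3\xi.$$
Lemma 4 now bounds the regret by $\epsilon+13\Lambda\xi\le\epsilon+2\Lambda\tau$.

*Part 3.* Given $E$, let $E'$ follow $E$ with probability $1-\kappa$, and otherwise draw a uniform label and reveal it through a new signal. Then $\mathcal L^*(E')\le\mathcal L^*(E)+2\Lambda\kappa$.

Suppose $C$ has the prior of $E$ and $\mathcal L(C)>\mathcal L^*(E)+\epsilon+4\Lambda\kappa$. The matrix $C'=(1-\kappa)C+\kappa\mathbf 1\mathbf 1^\top/K^2$ has the prior of $E'$, and $\mathcal L(C')>\mathcal L^*(E')+\epsilon$. The event $\langle W,C'\rangle>V_{E'}(W)$ reads
$$(1-\kappa)\big(\langle W,C\rangle-V_E(W)\big)>\frac\kappa K\sum_i\Big(\max_jW_{ij}-\frac1K\sum_jW_{ij}\Big).$$
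It is impossible if all rows of $W$ are constant, and it is invariant under row shifts and positive scaling. So we may normalize $W$ to have row minima $0$ and largest entry $1$. The right side is then at least $\kappa/K^2$. Thus a normalized $(\epsilon,0)$-certificate for $E'$ is the required certificate for $E$.

For the final statement, necessity follows from part 1. Sufficiency follows from parts 2 and 3, starting from $N(\epsilon/3,0)$ with $\kappa=\epsilon/(12\Lambda)$ and $\tau=\kappa/(2K^2)$. $\square$

**Proof of Theorem 10**

By the proof of Theorem 9(1), it suffices to find a table with uniform prior whose $(2\epsilon_0,0)$-certificates have size $2^{\Omega(K)}$. We apply Lemma 12, writing confusion matrices as stochastic matrices $Q=KC$.

Below, $J$ is an independent uniform label, pairs are unordered, and the type of each signal is visible. A *clean* signal reveals $Y$. If the other signals produce a matrix entrywise below a stochastic target, the clean signal can supply the difference. The target is then exactly achievable.

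*Clustering accuracy.* Split the classes into $n=K/4$ blocks of four. Given $Y=i$, the signal is distributed as follows.

| Signal | block of $i$ | pair $\{i,J\}$ | blank | clean |
|---|---|---|---|---|
| Probability | $1/4$ | $1/4$ | $15/32$ | $1/32$ |

The value $\mathcal L^*(E)$ is the Bayes accuracy, which is at most $7/32+1/K$.

Let $\sigma$ rotate each block by an independent uniform shift, and set
$$Q_{ij}=\tfrac14 1_{\{j=\sigma(i)\}}+\tfrac3{4K}.$$
Its score is at least $1/4$, which exceeds $\mathcal L^*(E)+1/50$ for $K\ge100$.

Take $k=\lfloor n/16\rfloor$ blocks, and call their classes *active*. They form a fraction $\phi\le1/16$ of the classes. Averaging out the other shifts gives the target $F_{ij}+3/(4K)$. Here row $i$ of $F$ has mass $1/4$, placed on $\sigma(i)$ if $i$ is active and spread evenly over the block of $i$ otherwise.

To achieve the target, use the following rule.

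- On an inactive block, predict uniformly within it.
- On a pair consisting of an active class $i$ and an inactive class, predict $\sigma(i)$.
- On all other blocks and pairs, predict uniformly on $[K]$.

For active $i$, these signals contribute at most $F_{ij}+(1+\phi)/(4K)$. For inactive $i$, they contribute $F_{ij}+(1-\phi+1_{\{j\text{ active}\}})/(4K)$. Let the blank signal contribute
$$\frac1K\Big(\frac{15}{32}+\frac\phi4-\frac141_{\{j\text{ active}\}}\Big)$$
to each entry of column $j$. These numbers are nonnegative and sum over $j$ to $15/32$. The total is at most $F_{ij}+(23/32+\phi/2)/K$, which is below the target. Lemma 12 with $v=4$ gives the claim.

*Macro-averages: construction.* Put $a=1/\alpha$, $b=1/(\alpha+\beta)$ and $\zeta=(a-b)/(16a)$. For a small constant $s>0$, put
$$\mu=\frac{s(a-b)}{2b},\qquad\kappa=\zeta s,\qquad P_0=1-2s-\mu-\kappa.$$
Given $Y=i$, the signal is distributed as follows. The two kinds of hint are indistinguishable.

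| Signal | pair $\{i,J\}$ | hint $i$ | hint $J$ | blank | clean |
|---|---|---|---|---|---|
| Probability | $s$ | $\mu$ | $P_0$ | $s$ | $\kappa$ |

For $x\in[0,1]^K$, consider the rule that, on hint $l$, predicts $l$ with probability $1-x_l$ and class $1$ otherwise. Let $\Gamma^x$ be its contribution to $Q$. Define
$$F^x_{ij}=sx_i1_{\{i=j\}}+\frac{s(1-x_i)}K,\qquad Q^x_{ij}=F^x_{ij}+\Gamma^x_{ij}+\frac sK+\frac\kappa2\Big(\frac1K+1_{\{i=j\}}\Big).$$
The matrix $Q^x$ is stochastic and affine in $x$. We apply Lemma 12 with $x$ uniform on $\{0,1\}^K$, $n=K$, $v=2$ and $k=\lfloor\zeta K\rfloor$.

*Achievability.* Suppose all but $k$ coordinates of $x$ equal $1/2$. Then the numbers $e_j=|x_j-1/2|$ have mean $\bar e\le\zeta/2$. Treat the hints as above.

Let $y_{ij}$ be $1/2+x_i-x_j$ clipped to $[0,1]$. Then $y_{ij}+y_{ji}=1$ and $|y_{ij}-x_i|\le e_j$. On the pair $\{i,j\}$, predict $i$ with probability $y_{ij}$ and $j$ otherwise. The pairs contribute
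$$\frac sKy_{ji}+1_{\{i=j\}}\frac sK\sum_ly_{il}\le F^x_{ij}+\frac{se_j}K+s\bar e\,1_{\{i=j\}}.$$
Let the blank signal contribute $s(1-e_j+\bar e)/K$. Since $s\bar e\le\kappa/2$, the total is entrywise at most $Q^x$. This verifies the first assumption of Lemma 12.

*The Bayes utility.* Constants in $O(\cdot)$ now depend only on $\alpha$ and $\beta$. Write $r_l=Q_{ll}$ and $g_l=\sum_iQ_{il}$. The score of class $l$ is
$$\frac{r_l}{\alpha+\beta g_l+(1-\alpha-\beta)r_l}=\frac{r_l}{\alpha+\beta g_l}+O(r_l^2),\tag{3}$$
because both denominators are at least $\min(1,\alpha)$.

Take any classifier on $E$. Let $t_l$ be its probability of predicting $l$ on the pair $\{l,J\}$, and $z_l$ its probability of predicting $l$ on hint $l$. Random hints and blanks contribute equally to all rows, so
$$r_l\le st_l+\mu z_l+\kappa+g_l/K,\qquad g_l\ge P_0z_l.$$
As $\sum_lg_l=K$, the mean of the $r_l^2$ is $O(s^2+1/K)$. Moreover $P_0=1-O(s)$, and $(st_l+\mu z)/(\alpha+\beta z)$ is monotone in $z\in[0,1]$. Therefore
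$$\mathcal L\le\frac1K\sum_l\max\{ast_l,\ b(st_l+\mu)\}+a\kappa+O(s^2+1/K).$$

Give class $l$ the weight $w_l=b$ if the second term is larger, and $w_l=a$ otherwise. Let $\omega$ be the fraction of classes of weight $b$. The two classes in a pair share its prediction, so
$$\frac1K\sum_lw_lt_l\le\frac1{2K^2}\sum_{l,j}\max(w_l,w_j)+\frac aK=\frac{a-(a-b)\omega^2}2+\frac aK.$$
Substitute $b\mu=s(a-b)/2$ and $a\kappa=s(a-b)/16$, and use $\omega-\omega^2\le1/4$. This gives
$$\mathcal L^*(E)\le\frac{sa}2+\frac3{16}s(a-b)+O(s^2+1/K).\tag{4}$$

*The hidden utility.* Let $x\in\{0,1\}^K$, and consider a class $l\ne1$ in $Q^x$.

- If $x_l=1$, then $s\le r_l\le g_l=O(s)$. By (3), its score is at least $as-O(s^2)$.
- If $x_l=0$, then $\mu\le r_l=O(s+1/K)$ and $g_l\le1+O(s)$. Its score is at least $b\mu-O(s^2+1/K)$.

We have $as\ge b\mu$. With probability at least $1/2$, at least half the coordinates of $x$ equal one, and then
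$$\mathcal L(Q^x/K)\ge\frac{sa}2+\frac14s(a-b)-O(s^2+1/K).$$
Fix $s$ small enough. For all large $K$, this exceeds the bound (4) by at least $s(a-b)/32$. Lemma 12 proves the theorem with $\epsilon_0=s(a-b)/100$. $\square$

**Proof of Theorem 11**

Suppose a reduction makes $q$ calls, where $1\le q\le c_0K^2/\log K$. Index the predictions by $(j,b)\in[K/2]\times\{\pm1\}$. For $A\in[-1,1]^{K\times K/2}$, define the stochastic matrix
$$Q^A_{i,(j,b)}=(1+bA_{ij})/K.$$
Let $\sigma$ be a uniform sign matrix, with column means $\bar\sigma_j$. Direct calculation gives $\mathrm{Dep}(Q^\sigma/K)=1-\frac2K\sum_j\bar\sigma_j^2$. By Markov's inequality, this is at least $3/4$ with probability at least $1-4/K$.

Put $t=\sqrt{2\log(10q)}$. Let $\mathcal A$ be the finite set of matrices with entries in $K^{-1}\mathbb Z\cap[-1,1]$ and $\|A\|_F\le t+1$. Grid cells have diameter below one, so the convex hull of $\mathcal A$ contains the intersection of the cube with the ball of radius $t$. That intersection has support function $\min_{w'+w''=w}(\|w'\|_1+t\|w''\|_F)$. As in [18], Hoeffding's inequality applied to $\langle w'',\sigma\rangle$ gives, for every $w$,
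$$\Pr\Big(\langle w,\sigma\rangle>\max_{A\in\mathcal A}\langle w,A\rangle\Big)\le\frac1{10q}.\tag{5}$$

*The instance.* Let $X$ be uniform on $[M]$ and $Y=y(X)$, where the labels $y(x)$ are drawn independently and uniformly. The class $\mathcal H$ contains $q$ *decoys* for each $A\in\mathcal A$, and one classifier $h_*$ with matrix $\sigma$. A classifier with matrix $A$ has its prediction at $x$ drawn once from row $y(x)$ of $Q^A$. All these draws are independent given $y$ and $\sigma$.

The oracle returns the best decoy, with ties broken in a fixed order, if it is within $\tau$ of optimal. Otherwise it returns $h_*$. In the *null run*, the best decoy is always returned.

Condition on the reduction's coins and labeled sample. For any fixed list of at most $q$ decoys supplied as answers, the next call or the output is a function of those decoys alone. The number of lists does not depend on $M$. So convergence in probability as $M\to\infty$, proved for each list, holds for all lists at once.

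*The hidden classifier is not returned.* Fix a list and its next gain function $c$. Given $y$, $\sigma$ and the listed decoys, the predictions of an unlisted classifier $h$ with matrix $A$ are independent. Hence
$$G_c(h)=w_0+\langle w,A\rangle+o(1),$$
where $w_0$ and $w$ depend only on $c$ and $y$.

The null run is independent of $\sigma$. By (5), with probability at least $9/10$, each of its calls has some $A\in\mathcal A$ with $\langle w,A\rangle\ge\langle w,\sigma\rangle$. At each call, some decoy with that matrix is still unlisted. Since $\tau>0$, the true run equals the null run with probability at least $9/10-o(1)$.

*The decoys carry little information.* Fix a final list, with distinct decoys $h_1,\dots,h_r$ and output $\theta$. Let $\eta(x)$ be the posterior of $y(x)$ given $h_1(x),\dots,h_r(x)$. Given these decoys, $\theta$ is fixed and the unsampled labels are independent with laws $\eta(x)$. Thus
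$$C(\theta)=\frac1M\sum_x\eta(x)\theta(x)^\top+o(1).$$
This average is within $M^{-1}\sum_x\|\eta(x)-\mathbf 1/K\|_1$ of a product matrix. By the law of large numbers and Pinsker's inequality, that distance is at most $\sqrt{2I}+o(1)$, where $I$ is the mutual information between $y(x)$ and the listed predictions.

These predictions are independent given $y(x)$, so $I$ is at most the sum of their individual informations. Bounding relative entropy by $\chi^2$ divergence from the uniform distribution, a decoy with matrix $A$ contributes at most $2\|A\|_F^2/K^2$. Since Dep is $3$-Lipschitz and vanishes on product matrices,
$$\mathrm{Dep}(\theta)\le\frac{6(t+1)\sqrt q}{K}+o(1)\le\frac14+o(1)$$
when $c_0$ is small enough.

The regret is therefore at least $1/2-o(1)$ with probability at least $9/10-4/K-o(1)$. For large $K$ and $M$, averaging gives a fixed instance on which the regret exceeds $1/4$ with probability greater than $1/3$. $\square$
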